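# The price of gradual improvement in multi-objective DC optimization with application to group dynamic problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how much joint payoff a group loses when it moves by small steps and no step may hurt any member. The benchmark is the best point that every member weakly prefers to the starting point. For unconstrained problems with smooth, strongly convex objectives of condition number $\kappa$, the worst ratio of the benchmark gain to the attainable gain is exactly $1+\sqrt\kappa$. For differentiable DC (difference of convex) objectives whose weighted sums all satisfy a Polyak–Łojasiewicz inequality, it has the exact order $\kappa/\log(1+\kappa)$. Here $\kappa$ is the ratio of an upper curvature bound to the constant in that inequality. Neither ratio depends on the dimension or on the number of objectives. The lower bounds hold for every small-step process, even a fully informed one. The upper bounds are achieved by the proximal point method of Bento et al. [Comput. Optim. Appl., 75 (2020), pp. 263–290], with the Euclidean distance, as its proximal parameter grows. One linear constraint can destroy the guarantee of that method. For strongly convex objectives we give a first-order method that comes arbitrarily close to the ratio $1+\sqrt\kappa$ on every closed convex set.

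**Keywords** Multi-objective programming · proximal point method · DC function · Polyak–Łojasiewicz inequality · efficiency loss · group dynamics

## 1 Introduction

This paper concerns the quality of the Pareto point that a descent method selects. Let $F=(f_1,\dots,f_m)$ list the losses of $m$ agents, let $z$ be a vector of weights and let $x^0$ be the status quo. The best joint gain to which all agents would consent in a single move is

$$V=\sup\{\langle z,F(x^0)-F(y)\rangle : F(y)\preceq F(x^0)\}.$$

A descent method asks for their consent at every step. An agent then defends whatever he has received so far, and can veto a point that he would have accepted at the start. The process may therefore end at a Pareto point whose joint gain is far below $V$. We ask how far.

Descent methods for vector functions have a large literature. It includes steepest descent (see Fliege and Svaiter [10]), proximal methods for convex and locally Lipschitz functions (see Bonnel et al. [5] and Bento et al. [2,3]) and proximal methods for DC functions (see Bento et al. [1] and Tuyen et al. [22]). These works show that cluster points are Pareto critical or weakly Pareto optimal. Rates are known under strong convexity and under Polyak–Łojasiewicz conditions (see Fliege et al. [11] and Tanabe et al. [21]). Such results describe the approach to the Pareto set, but they do not compare the point reached with $V$.

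In economics, there are models in which the optima preferred to the status quo can all be reached gradually (e.g. Champsaur [8], Schecter [19]). These models rely on transferable goods, which a general vector function does not provide. Worst-case welfare ratios have been studied for static requirements such as fairness (e.g. Bertsimas et al. [4]). We know of no earlier sharp ratio for the requirement of step by step improvement.

Our aim is to determine this ratio, which we call the *price of gradual improvement*. For unconstrained problems we prove the following.

- If each objective is smooth and strongly convex with condition number at most $\kappa$, the price is exactly $1+\sqrt\kappa$.
- If the objectives are DC, have curvature bounded above, and all their weighted sums satisfy a Polyak–Łojasiewicz inequality (Condition 2 below), the price lies between $\frac15$ and $45$ times $\kappa/\log(1+\kappa)$.

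The lower bounds need only two agents and one variable. The upper bounds hold for any number of agents and variables. They are achieved by the method of [1], with the Euclidean distance, in the limit of large proximal parameters. We also give bounds for arbitrary proximal parameters and for quasi distances. On a constrained set the method of [1] has no such guarantee, and we repair this in the strongly convex case.

The question comes from the group dynamic problem, as modeled in [1] after Lewin [14] and Soubeyran [20]. There, badly informed agents who resist change try to raise their joint payoff, while the improving constraint keeps the group together. Our results measure what this stability costs. They also show that, in the worst case over each class above, a fully informed planner restricted to small steps does no better than these myopic agents. This holds exactly in the convex case and up to an absolute constant in the DC case.

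Section 2 recalls quasi distances. Section 3 defines the price and proves the main estimates. Section 4 describes the algorithm, and Section 5 contains the upper and lower bounds. Constraints are treated in Section 6. Section 7 returns to group dynamics and gives guarantees for individual agents. Section 8 lists what remains open.

## 2 Quasi distance

A quasi distance on $\mathbb R^n$ is a map $q:\mathbb R^n\times\mathbb R^n\to\mathbb R_+$ that satisfies the triangle inequality and for which $q(x,y)=q(y,x)=0$ exactly when $x=y$. It models a cost of moving that may depend on the direction of the move. As in [1,15], we always assume the following.

**Condition 1:** For some $0<\alpha\le\beta$,

$$\alpha\|x-y\|\le q(x,y)\le\beta\|x-y\|,\qquad x,y\in\mathbb R^n. \tag{1}$$

The norm is Euclidean, and $B[x,r]$ denotes the closed ball. By (1) and the triangle inequality, $q(x,\cdot)$ is continuous.

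## 3 Multi-objective optimization

Let $\mathcal I=\{1,\dots,m\}$ and $\mathcal W=\mathbb R^m_+\setminus\{0\}$. We write $\preceq$ and $\prec$ for componentwise weak and strict inequality. Throughout, $F=G-H$, where the components $g_i,h_i$ of $G,H:\mathbb R^n\to\mathbb R^m$ are convex and continuously differentiable. The Jacobian of $F$ is $JF$, and $f_w=\langle w,F\rangle$ for $w\in\mathcal W$.

The feasible set $\mathcal D$ is $\mathbb R^n$, except in Section 6. Put

$$\Omega(x)=\{y\in\mathcal D:F(y)\preceq F(x)\}.$$

A sequence is *cooperative* if $x^{k+1}\in\Omega(x^k)$ for all $k$. Its step lengths are denoted by $r_k=\|x^{k+1}-x^k\|$. A point $x$ is *Pareto critical* if no $v\in\mathcal D-x$ satisfies $JF(x)v\prec0$. For $\mathcal D=\mathbb R^n$, this means that $\nabla f_w(x)=0$ for some $w\in\mathcal W$.

We consider two classes of problems. In both, $\kappa\ge1$, $\mu\in\mathbb R^m_{++}$ and $\mu_w=\langle w,\mu\rangle$.

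**Condition 2:** For all $x,y\in\mathbb R^n$, $i\in\mathcal I$ and $w\in\mathcal W$,

$$f_i(y)\le f_i(x)+\langle\nabla f_i(x),y-x\rangle+\frac{\kappa\mu_i}{2}\|y-x\|^2, \tag{2}$$

$$\|\nabla f_w(x)\|^2\ge2\mu_w\big(f_w(x)-\inf f_w\big). \tag{3}$$

**Condition 3:** Inequality (2) holds, and each $f_i$ is $\mu_i$-strongly convex.

*Remark 1* Inequality (2) holds if $\nabla g_i$ is $\kappa\mu_i$-Lipschitz, however curved $h_i$ is. Inequality (3) is the Polyak–Łojasiewicz inequality [12,17], and it forces $f_w$ to be bounded below. It requires neither convexity nor bounded level sets. For example, it holds when $f_i=\psi_i\circ\Phi$, where $\psi_i$ is differentiable and $\mu_i$-strongly convex and $\|J\Phi(x)^\top\xi\|\ge\|\xi\|$ for all $x,\xi$. Condition 3 implies Condition 2. Both are preserved when $f_i$ and $\mu_i$ are multiplied by the same positive number.

Fix $x^0$ and $z\in\mathcal W$. The vector of gains is $u(x)=F(x^0)-F(x)$, and $u_w=\langle w,u\rangle$. Thus $V=\sup_{\Omega(x^0)}u_z$. Under Condition 2, the gains along a cooperative sequence increase to a finite limit $u^\infty$. Let $V_\delta$ be the supremum of $\langle z,u^\infty\rangle$ over all cooperative sequences from $x^0$ with $r_k\le\delta$ for all $k$, and let $V_0=\lim_{\delta\downarrow0}V_\delta$.

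**Definition 1** The price of gradual improvement $P_{\rm dc}(\kappa)$ is the least $P$ such that $V\le PV_0$ for all $n,m,x^0,z$ and all $F$ satisfying Condition 2 with the given $\kappa$. The price $P_{\rm cv}(\kappa)$ is defined in the same way with Condition 3.

The next lemma is the main tool in the non-convex case. If one weighted sum is nearly stationary, then every other weighted sum that still has much to gain must have a large gradient.

**Lemma 1** *Assume Condition 2. Let $x\in\Omega(x^0)$, $b\in\mathbb R^m_+\cap\operatorname{conv}u(\mathbb R^n)$ and $w,w'\in\mathcal W$. Then*

$$\langle w,b\rangle-u_w(x)\le\frac{2}{\mu_{w'}}\|\nabla f_w(x)\|\sqrt{\|\nabla f_{w'}(x)\|^2+2\mu_{w'}u_{w'}(x)}. \tag{4}$$

*Proof* Denote the left side of (4) by $a$ and the square root by $Q$. Put $p=\|\nabla f_w(x)\|$ and $p'=\|\nabla f_{w'}(x)\|$, so that $p'\le Q$. For $t>0$ we have $\sup u_{w'+tw}\ge\langle w'+tw,b\rangle\ge t\langle w,b\rangle$. Hence

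$$f_{w'+tw}(x)-\inf f_{w'+tw}\ge ta-u_{w'}(x).$$

The left side is non-negative and $\mu_{w'+tw}\ge\mu_{w'}$. So (3) gives $(p'+tp)^2\ge2\mu_{w'}(ta-u_{w'}(x))$, and therefore $2\mu_{w'}a\le(Q+tp)^2/t$. The infimum of the right side over $t>0$ is $4Qp$. □

**Corollary 1** *Under Condition 2, if $x^0$ is Pareto critical, then $u=0$ on $\Omega(x^0)$. Thus every Pareto critical point is Pareto optimal.*

*Proof* Apply (4) with $x=x^0$, $b=u(y)$ for $y\in\Omega(x^0)$, $w\succ0$, and $w'$ such that $\nabla f_{w'}(x^0)=0$. □

All our guarantees for unconstrained problems are therefore trivial at a critical starting point. Outside Section 6, we assume from now on that $x^0$ is not Pareto critical.

A *target* is a vector $b\in\mathbb R^m_{++}\cap\operatorname{conv}u(\mathbb R^n)$. Some point has strictly positive gains, so every $u(y)$ with $y\in\Omega(x^0)$ is a limit of targets. The rate at which the group can advance from $x$ towards a target $b$ is

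$$\rho_b(x)=\max\{t:\ -JF(x)v\succeq tb\ \text{ for some }\|v\|\le1\}=\min_{w\in\mathcal W}\frac{\|\nabla f_w(x)\|}{\langle w,b\rangle}. \tag{5}$$

The second equality is the minimax theorem. The function $\rho_b$ is continuous and vanishes exactly at the Pareto critical points. We shall bound from below the length, weighted by $\rho_b$, of any route in $\Omega(x^0)$ from $x^0$ to such a point.

Under Condition 2, the function $M(w)=\sup u_w$ is finite and positive on $\mathcal W$. It is convex and lower semicontinuous, hence continuous on the unit simplex; see [18, Theorem 10.2]. Define

$$R_w=\sqrt{\frac{2M(w)}{\mu_w}},\qquad\phi_w(x)=\sqrt{1-\frac{u_w(x)}{M(w)}},\qquad R=\min_{w\in\mathcal W}R_w,\qquad\phi(x)=\min_{w\in\mathcal W}\phi_w(x).$$

Both minima are attained, and $R>0$. Moreover $\phi_w(x^0)=1$, and $\phi_w\le1$ on $\Omega(x^0)$.

**Lemma 2** *Assume Condition 2. Each $\phi_w$ is Lipschitz with constant $\sqrt\kappa/R_w$. If $b$ is a target, $x\in\Omega(x^0)$ and $\phi(x)>0$, then $\rho_b(x)>0$ and, for every $w'\in\mathcal W$,*

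$$\frac1{\rho_b(x)}\le2R_{w'}\sqrt{1+(\kappa-1)\phi_{w'}(x)^2}+\frac{\sqrt\kappa\,\|x-x^0\|}{\phi(x)}. \tag{6}$$

*Proof* By definition,

$$f_w-\inf f_w=\tfrac12\mu_wR_w^2\phi_w^2,\qquad u_w=\tfrac12\mu_wR_w^2(1-\phi_w^2).$$

Inequality (3), and inequality (2) at $y=x-\nabla f_w(x)/(\kappa\mu_w)$, give

$$\mu_wR_w\phi_w\le\|\nabla f_w\|\le\sqrt\kappa\,\mu_wR_w\phi_w. \tag{7}$$

Thus the gradient of $(\phi_w^2+t)^{1/2}$ has norm at most $\sqrt\kappa/R_w$ for each $t>0$. Letting $t\downarrow0$ proves the first claim. Consequently,

$$u_w(x)\le\mu_wR_w^2(1-\phi_w(x))\le\mu_wR_w\sqrt\kappa\,\|x-x^0\|\le\|\nabla f_w(x)\|\frac{\sqrt\kappa\,\|x-x^0\|}{\phi(x)}.$$

By (7), the square root in (4) is at most $\mu_{w'}R_{w'}\sqrt{1+(\kappa-1)\phi_{w'}(x)^2}$. Adding the last display to (4) shows that $\langle w,b\rangle$ is at most $\|\nabla f_w(x)\|$ times the right side of (6). This holds for every $w$, so (5) completes the proof. □

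**Proposition 1** *For every target $b$ there are $c,T>0$ such that $\rho_b\ge c$ on $\Omega(x^0)\cap B[x^0,T]$, where*

*i) $cT=1/(1+\sqrt\kappa)$ under Condition 3;*

*ii) $cT=1/(6\kappa)$ under Condition 2.*

*Proof* i) Bound $f_i(x^0)$ from above by (2) and $f_i(y)$ from below by strong convexity, expanding both at $x$. Subtraction gives the standard three-point estimate

$$-\langle\nabla f_i(x),y-x^0\rangle\ge u_i(y)+\frac{\mu_i}{2}\Big(\|y-x\|^2-\kappa\|x-x^0\|^2\Big),\qquad x,y\in\mathbb R^n. \tag{8}$$

Since $u$ is concave, some $y$ satisfies $u(y)\succeq b$. Let $D=\|y-x^0\|$ and $T=D/(1+\sqrt\kappa)$. For $x\in B[x^0,T]$ we have $\|y-x\|\ge\sqrt\kappa\,T$, so the last term in (8) is non-negative. The direction $(y-x^0)/D$ then shows that $\rho_b(x)\ge c:=1/D$.

ii) Let $T=R/(2\sqrt\kappa)$. By Lemma 2, $\phi\ge1/2$ on $B[x^0,T]$. Choose $w'$ with $R_{w'}=R$. On $\Omega(x^0)\cap B[x^0,T]$, inequality (6) gives $1/\rho_b\le2\sqrt\kappa R+R\le3\sqrt\kappa R$. Take $c=1/(3\sqrt\kappa R)$. □

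Item ii) uses only the first halving of $\phi$. The next result shows that a number of halvings of order $\log\kappa$ each contribute a comparable amount, unless the route is long.

**Proposition 2** *Assume Condition 2. There are a compact set $C\ni x^0$ and a number $\delta_0>0$ with the following properties. For every target $b$, we have $\rho_b>0$ on $C$. If $x^0,\dots,x^{N-1}\in C$, $x^N\in\Omega(x^0)\setminus C$ and $r_k\le\delta_0$ for $k<N$, then*

$$\sum_{k<N}\rho_b(x^k)\,r_k\ge\frac{\log(1+\kappa)}{45\kappa}. \tag{9}$$

*Proof* Put $\phi_*=(1+\kappa)^{-1/5}$, $\delta_0=R\phi_*/(2\sqrt\kappa)$ and

$$C=\{x\in\Omega(x^0):\ \phi(x)\ge\phi_*,\ \|x-x^0\|\le R\phi_*^2\}.$$

The right side of (9) equals $\log(1/\phi_*)/(9\kappa)$.

Let $x\in C$ and $w\in\mathcal W$. Since $\kappa\phi_*^2\ge1/2$, we have $1+(\kappa-1)\phi_w(x)^2\le3\kappa\phi_w(x)^2$. The last term in (6) is at most $\sqrt\kappa R\phi_*\le\sqrt\kappa R_w\phi_w(x)$. As $2\sqrt3+1<9/2$, we obtain

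$$\rho_b(x)\ge\frac{2}{9\sqrt\kappa\,R_w\phi_w(x)},\qquad x\in C,\ w\in\mathcal W. \tag{10}$$

Suppose first that $\|x^N-x^0\|>R\phi_*^2$. Apply (10) with $R_w=R$ and use $\phi_w\le1$. The sum in (9) is then at least $2\sqrt\kappa\,\phi_*^2/(9\kappa)$. Since $\kappa\ge\phi_*^{-5}/2$,

$$2\sqrt\kappa\,\phi_*^2\ge\sqrt{2/\phi_*}\ge\log(1/\phi_*),$$

and (9) follows.

Otherwise $\phi(x^N)<\phi_*$. For each $k<N$, choose $w$, depending on $k$, with $\phi_w(x^{k+1})=\phi(x^{k+1})$. Set

$$t_k=\frac{\sqrt\kappa\,r_k}{R_w\phi_w(x^k)}.$$

The choice of $\delta_0$ gives $t_k\le1/2$. By the Lipschitz bound in Lemma 2,

$$\phi(x^{k+1})\ge(1-t_k)\phi_w(x^k)\ge e^{-2t_k}\phi(x^k).$$

Hence $\sum_{k<N}2t_k\ge\log(1/\phi_*)$. By (10), $\rho_b(x^k)r_k\ge2t_k/(9\kappa)$. Summing proves (9). □

## 4 The algorithm

The following method is due to Bento et al. [1]. Take numbers $\lambda_k>0$ and unit vectors $\varepsilon^k\in\mathbb R^m_{++}$. Put $\omega_k=\lambda_k\langle\varepsilon^k,z\rangle$, and assume that

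$$0<\omega:=\inf_k\omega_k\le\sup_k\omega_k<\infty.$$

**ALGORITHM 1.**

**Initialization:** Start from $x^0\in\mathcal D$.

**Stopping rule:** If $x^k$ is Pareto critical, all later iterates equal $x^k$.

**Iterative step:** Otherwise, choose

$$x^{k+1}\in\arg\min\Big\{\big\langle G(x)-JH(x^k)(x-x^k),z\big\rangle+\frac{\omega_k}{2}q^2(x^k,x):\ x\in\Omega(x^k)\Big\}. \tag{11}$$

*Remark 2* For $H=0$ and the Euclidean distance, (11) is the scalarized form of the method of Bonnel et al. [5]. The algorithm uses neither $\mu$ nor $\kappa$.

*Remark 3* Our analysis compares each step with a move whose gain is proportional to a fixed target. This idea is familiar from the continuous greedy algorithm for submodular maximization; see Calinescu et al. [7]. Here the comparison move must also escape the veto of every agent. Propositions 1 and 2 say for how long it does.

Write $h=\langle z,H\rangle$, and denote the linearization error by

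$$e(y,x)=h(y)-h(x)-\langle\nabla h(x),y-x\rangle\ge0.$$

**Proposition 3** *Under Condition 2, Algorithm 1 is well defined and its cluster points are Pareto critical. Its steps satisfy $r_k\le\sqrt{2V/\omega}/\alpha$. If $x^k$ is not Pareto critical, then for every $y\in\Omega(x^k)$,*

$$f_z(x^k)-f_z(x^{k+1})\ge f_z(x^k)-f_z(y)-e(y,x^k)+\frac{\omega_k}{2}\Big(\alpha^2r_k^2-\beta^2\|y-x^k\|^2\Big). \tag{12}$$

*Proof* Up to a constant, the objective in (11) is $f_z+e(\cdot,x^k)+\frac{\omega_k}2q^2(x^k,\cdot)$. It is continuous and coercive, so it has a minimizer on the closed set $\Omega(x^k)$. Comparing $x^{k+1}$ with $y$ and using (1) gives (12). The choice $y=x^k$ gives the bound on $r_k$.

The assertion on cluster points is [1, Theorem 2], and it has a short proof here. Suppose that a cluster point $\hat x$ admits a unit vector $v$ with $JF(\hat x)v\prec0$. For a small fixed $t>0$, we have $F(\hat x+tv)\prec F(\hat x)$ and

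$$f_z(\hat x)-f_z(\hat x+tv)-e(\hat x+tv,\hat x)-\tfrac12\beta^2t^2\sup_k\omega_k>0.$$

By continuity, both inequalities hold with a uniform margin near $\hat x$. By (12), $f_z$ then drops by a fixed amount infinitely often. This is impossible, because $f_z$ is bounded below. □

In particular, the iterates leave every compact set on which $\rho_b>0$.

## 5 Efficiency analysis

We begin with a guarantee that holds for all admissible proximal parameters.

**Theorem 1** *Let $\mathcal D=\mathbb R^n$, suppose that $\nabla h$ is $\ell$-Lipschitz, and put $\chi=\sqrt{\beta^2+\ell/\omega}\,/\alpha$. Every sequence generated by Algorithm 1 satisfies*

$$\langle z,u^\infty\rangle\ge\frac{V}{\chi(1+\sqrt\kappa)}\quad\textit{under Condition 3},\qquad\langle z,u^\infty\rangle\ge\frac{V}{6\chi\kappa}\quad\textit{under Condition 2}.$$

*Proof* Fix a target $b$, and take $c,T$ from Proposition 1. Put $s_k=\|x^k-x^0\|$, and let $N$ be the first index with $s_N>T$. For $k<N$ set $\tau_k=\min\{r_k/\chi,\,T-s_k\}$.

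Fix $k<N$ and $c'\in(0,c)$. Consider the numbers $t\in[0,\tau_k]$ for which some $y$ satisfies

$$\|y-x^k\|\le t,\qquad F(x^k)-F(y)\succeq c'tb.$$

They form a compact set containing $0$. Let $t$ be the largest one and $y$ a corresponding point. Then $y\in\Omega(x^0)\cap B[x^0,T]$, so some $v$ with $\|v\|\le1$ satisfies $-JF(y)v\succeq cb\succ c'b$. If $t<\tau_k$, a short move from $y$ along $v$ would increase $t$. Hence $t=\tau_k$.

For this $y\in\Omega(x^k)$,

$$e(y,x^k)+\frac{\omega_k}2\beta^2\|y-x^k\|^2\le\frac{\ell+\omega_k\beta^2}{2\chi^2}\,r_k^2\le\frac{\omega_k}2\alpha^2r_k^2.$$

Insert this in (12) and let $c'\uparrow c$. We obtain $f_z(x^k)-f_z(x^{k+1})\ge c\tau_k\langle z,b\rangle$.

Since $\chi\ge1$, we have $\chi\tau_k\ge\min\{s_{k+1},T\}-s_k$. Thus $\sum_{k<N}\tau_k\ge T/\chi$, and $\langle z,u^\infty\rangle\ge cT\langle z,b\rangle/\chi$. It remains to take the supremum over targets. □

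For $H=0$ and the Euclidean distance, $\chi=1$ for all proximal parameters. When these parameters are large, the Lipschitz assumption on $\nabla h$ can be dropped and the logarithm is gained.

**Theorem 2** *Let $\mathcal D=\mathbb R^n$. Put $P=1+\sqrt\kappa$ under Condition 3, and $P=45\kappa/\log(1+\kappa)$ under Condition 2. For every $\eta\in(0,1)$ there is $\bar\omega$, depending on $\eta$ and on the data $G,H,x^0,z,\alpha,\beta$, such that every sequence generated by Algorithm 1 with $\omega\ge\bar\omega$ satisfies*

$$\langle z,u^\infty\rangle\ge(1-\eta)\,\frac{\alpha}{\beta}\,\frac VP.$$

*Proof* Choose a target with $\langle z,b\rangle\ge(1-\eta/3)V$. Under Condition 2, take $C$ from Proposition 2. Under Condition 3, take $C=\Omega(x^0)\cap B[x^0,T]$ from Proposition 1 i). Let $c_0=\min_C\rho_b>0$, and let $N$ be the first index with $x^N\notin C$.

By Proposition 3, all steps tend to zero uniformly as $\omega\to\infty$. In both cases, therefore, large $\omega$ gives

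$$\sum_{k<N}\rho_b(x^k)r_k\ge1/P. \tag{13}$$

For $k<N$, take $v$ with $\|v\|\le1$ and $-JF(x^k)v\succeq\rho_b(x^k)b$. Set $\tau=\alpha r_k/\beta$ and $y=x^k+\tau v$. Since $\rho_b(x^k)\ge c_0$ and $b\succ0$, inequality (2) yields, for large $\omega$,

$$F(x^k)-F(y)\succeq\tau\rho_b(x^k)b-\frac{\kappa\tau^2}{2}\mu\succeq(1-\eta/3)\,\tau\rho_b(x^k)b.$$

In particular $y\in\Omega(x^k)$. Since $\nabla h$ is uniformly continuous on bounded sets, we also have $e(y,x^k)\le(\eta/3)c_0\tau\langle z,b\rangle$ for large $\omega$. These thresholds do not depend on $k$ or on the sequence.

The last term in (12) is non-negative by the choice of $\tau$. Hence

$$f_z(x^k)-f_z(x^{k+1})\ge(1-2\eta/3)\frac\alpha\beta\,\rho_b(x^k)r_k\langle z,b\rangle.$$

Summing over $k<N$ and using (13) proves the theorem. □

We now prove the main result.

**Theorem 3** *For every $\kappa\ge1$,*

$$P_{\rm cv}(\kappa)=1+\sqrt\kappa,\qquad\frac{\kappa}{5\log(1+\kappa)}\le P_{\rm dc}(\kappa)\le\frac{45\,\kappa}{\log(1+\kappa)}.$$

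*The lower bounds already hold for $n=1$, $m=2$ and $z=(1,1)$.*

*Proof* For the upper bounds, apply Theorem 2 with the Euclidean distance. By Proposition 3, the steps are at most any given $\delta$ once $\omega$ is large.

For the lower bounds, let $K\ge1$ and

$$\psi(x)=\begin{cases}K^2x^2/2,&x\le0,\\ x^2/2,&x\ge0.\end{cases}$$

Take $x^0=-1$ and $f_1=\eta\psi$ with $\eta>0$. Let $f_2$ be strictly decreasing on $[-1,K]$. Then $\Omega(x^0)=[-1,K]$. A cooperative sequence cannot move left, because of $f_2$. Once in $[0,K]$ it cannot move right, because of $f_1$. If its steps are at most $\delta$, it therefore stays in $[-1,\delta]$. Consequently,

$$V_0\le u_2(0)+\eta K^2/2,\qquad V\ge u_2(K). \tag{14}$$

*The convex case.* Take $K=\sqrt\kappa$ and $f_2(x)=\eta x^2/2-x$, with $\eta<1/K$. Condition 3 holds with $\mu=(\eta,\eta)$. As $\eta\downarrow0$, the two bounds in (14) tend to $1$ and $1+K$. Hence $P_{\rm cv}(\kappa)\ge1+\sqrt\kappa$.

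*The DC case.* For $\kappa<2$ the claimed lower bound is less than $1$, so assume $\kappa\ge2$. Take $K=\sqrt{\kappa/2}$ and a parameter $\nu\in[1,K]$. Define

$$f_2(x)=\begin{cases}\dfrac K\nu\Big(\log(1-\nu x)+\dfrac{x^2}2\Big),&x\le0,\\[2mm]\dfrac{x^2}2-Kx,&x\ge0.\end{cases} \tag{15}$$

This function is continuously differentiable and strictly decreasing on $(-\infty,K]$. Away from $0$ it satisfies $-K\nu\le f_2''\le K/\nu$. In particular it is DC, with $g_2(x)=Kx^2/(2\nu)$.

By Remark 1, it suffices to verify Condition 2 for the pair $(\psi,f_2)$. We take $\mu=(\frac12,\frac1{2\nu^2})$. Inequality (2) holds because $\kappa\mu_1=K^2$ and $\kappa\mu_2=K^2/\nu^2\ge K/\nu$.

To prove (3), fix $w\in\mathcal W$ and put

$$f_w=w_1\psi+w_2f_2,\qquad\Delta=f_w-\inf f_w,\qquad\gamma=2\mu_w=w_1+w_2/\nu^2.$$

We must show that $(f_w')^2\ge\gamma\Delta$. The minimum of $f_w$ is attained at $w_2K/(w_1+w_2)\ge0$. On $[0,\infty)$ we have $(f_w')^2=2(w_1+w_2)\Delta$, which is enough.

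Now let $x=-t<0$. Set

$$E=w_1K^2+w_2K/\nu,\qquad s=\frac1{1+\nu t},\qquad p_1=Et,\qquad p_2=w_2Ks.$$

Then $|f_w'(x)|=p_1+p_2$ and

$$2\Delta(x)=\frac{w_2^2K^2}{w_1+w_2}+Et^2+\frac{2w_2K}{\nu}\log(1+\nu t). \tag{16}$$

Note that $E\ge K\nu\gamma\ge\nu^2\gamma\ge\gamma$. Since $\nu ts=1-s$, it follows that $2p_1p_2\ge2K^2\gamma w_2(1-s)$. We multiply each term of (16) by $\gamma$ and estimate it.

For the first term, use $\gamma\le w_1+w_2$ and $2(1-s)+s^2\ge1$:

$$\frac{\gamma w_2^2K^2}{w_1+w_2}\le K^2\min\{\gamma w_2,w_2^2\}\big(2(1-s)+s^2\big)\le2p_1p_2+p_2^2.$$

The second term satisfies $\gamma Et^2\le p_1^2$. For the third, use $\log(1+\nu t)\le1-s+\nu^2t^2/2$, which follows by comparing derivatives:

$$\frac{2\gamma w_2K}{\nu}\log(1+\nu t)\le\frac{2K^2\gamma w_2(1-s)}{K\nu}+(\nu^2\gamma)\frac{w_2K}{\nu}\,t^2\le2p_1p_2+p_1^2.$$

Adding the three estimates gives $2\gamma\Delta(x)\le2(p_1+p_2)^2$. This proves (3).

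Finally, $u_2(0)=(K/\nu)(\log(1+\nu)+\frac12)$ and $u_2(K)=u_2(0)+K^2/2$. Letting $\eta\downarrow0$ in (14), we obtain

$$P_{\rm dc}(\kappa)\ge1+\frac{K\nu}{1+2\log(1+\nu)}. \tag{17}$$

Choose $\nu=K$. Since $(1+K)^2\le\frac32(1+\kappa)$ and $\kappa\ge2$, the denominator is at most $\frac52\log(1+\kappa)$. The numerator is $\kappa/2$, and the lower bound follows. □

*Remark 4* With $\nu=K^{1/3}$, each $f_i'$ in the DC example is $\kappa\mu_i$-Lipschitz, and (17) has order $\kappa^{2/3}/\log\kappa$. So the square root law fails for non-convex objectives even when the curvature is bounded on both sides by the same constant.

*Remark 5* Long steps are of little help to agents who have only local information. Consider a deterministic method that knows $\mu$ and $\kappa$, observes $F$ and $JF$ at its iterates, and is cooperative on every problem satisfying Condition 3. Run it on the convex example. While its iterates are negative, it cannot distinguish $f_1$ from $\eta K^2x^2/2$. Its first non-negative iterate, if any, must therefore lie in $[0,1]$, and it can never move again. As $\eta\downarrow0$, it secures at most the fraction $2/(1+\sqrt\kappa)$ of $V$.

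## 6 The constrained problem

In this section $\mathcal D$ is a closed convex set containing $x^0$, and Condition 3 holds. The direction $y-x^0$ used in (8) may now be infeasible at the current point. The next example shows that this is a real obstacle for Algorithm 1.

**Example 1** Let $n=m=2$, $0<\eta\le1/4$, $x^0=0$, $z=(1,1)$ and

$$f_i(x)=\frac\eta2\|x\|^2-x_i,\qquad\mathcal D=\{x:x_1+\eta x_2\le\eta\}.$$

Here $\kappa=1$. The point $(\eta/2,1/2)$ belongs to $\Omega(x^0)$ and shows that $V\ge1/4$. Run Algorithm 1 with $H=0$, the Euclidean distance and $\omega\ge\eta^{-2}$.

Suppose $x^k=(t,t)$ with $0\le t\le t^*:=\eta/(1+\eta)$. The unconstrained minimizer of the objective in (11) is $(t',t')$, where $t'-t=(1-2\eta t)/(2\eta+\omega_k)$. This point improves both objectives, and it is the next iterate if $t'\le t^*$. The increments $t'-t$ are at most $\eta^2$ and are bounded away from zero. So some iterate is $(t,t)$ with $\eta-2\eta^2\le t\le\eta$.

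Every later iterate $x$ satisfies $x_1\ge u_1(x)\ge t-\eta t^2\ge\eta-3\eta^2$ and $x_2\ge u_2(x)\ge0$. The constraint then gives $x_2\le3\eta$ and $x_1\le\eta$. Thus $\langle z,u^\infty\rangle\le4\eta\le16\eta V$, an arbitrarily small fraction of $V$.

In this example the group spends a scarce resource early, on small gains that it cannot later undo. Our remedy is to ration the feasible set and to raise the desired gain geometrically. Adding up small multiples of feasible vectors is the device of [7], and geometric thresholds are standard in online packing; see Buchbinder and Naor [6].

The method applies to any *welfare function*, by which we mean a continuous, concave, positively homogeneous map $\Psi:\mathbb R^m_+\to\mathbb R_+$. Such a map is superadditive and non-decreasing. The joint gain corresponds to $\Psi=\langle z,\cdot\rangle$. Put $V_\Psi=\max_{y\in\Omega(x^0)}\Psi(u(y))$ and

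$$A(x,p)=-JF(x)p-\frac\kappa2\|p\|^2\mu,\qquad\mathcal D_0=(\mathcal D-x^0)\cap B\big[0,\,2\|\nabla f_1(x^0)\|/\mu_1\big].$$

By (2), $F(x)-F(x+p)\succeq A(x,p)$. By strong convexity of $f_1$, we have $\Omega(x^0)-x^0\subset\mathcal D_0$.

Fix $\eta\in(0,1)$ and an integer $N_0\ge\max\{7,\sqrt\kappa/\eta\}$. Set

$$\theta=\frac{1-\eta}{1+\sqrt\kappa},\qquad\tau=\frac\theta{N_0},\qquad N=N_0+\lceil(N_0+1)\log\kappa\rceil.$$

**ALGORITHM 2.**

**Initialization:** Compute $W=\max\{\Psi(A(x^0,p)):p\in\mathcal D_0,\ A(x^0,p)\succeq0\}$. Define the aspiration levels $a_k=W(1+1/N_0)^{\max\{0,\,k-N_0\}}$.

**Stopping rule:** Stop at $x^k$ if $k=N$ or if the following convex set is empty:

$$\Pi_k=\{p\in\tau\mathcal D_0:\ A(x^k,p)\succeq0,\ \Psi(A(x^k,p))\ge\tau a_k\}.$$

**Iterative step:** Set $x^{k+1}=x^k+p^k$, where $p^k$ is the point of least norm in $\Pi_k$.

**Theorem 4** *Under Condition 3, for every closed convex $\mathcal D$, the iterates of Algorithm 2 are feasible and cooperative. The steps have length at most $2\tau\|\nabla f_1(x^0)\|/\mu_1$, and the final point $\bar x$ satisfies*

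$$\Psi(u(\bar x))\ge\frac{1-\eta}{1+\sqrt\kappa}\,V_\Psi.$$

*Proof* Since $\log\kappa\le\frac2e\sqrt\kappa\le\frac34\sqrt\kappa$ and $N_0\ge7$,

$$N-N_0\le\tfrac34\sqrt\kappa\,(N_0+1)+1\le\sqrt\kappa\,N_0.$$

Hence $N\tau\le1$. The set $\mathcal D_0$ is convex and contains $0$, so $x^k-x^0\in k\tau\mathcal D_0\subset\mathcal D_0$ for $k\le N$. This proves feasibility. Cooperation and the bound on the steps follow from the definition of $\Pi_k$.

We may assume $V_\Psi>0$. Let $y$ attain $V_\Psi$, and put $D=\|y-x^0\|$. Strong convexity gives $A(x^0,(y-x^0)/\kappa)\succeq u(y)/\kappa$. Together with (2), this yields

$$W\le V_\Psi\le\kappa W.$$

Let $S_k=\tau\sum_{j<k}a_j$. Then $S_k=\theta a_k$ for $k\ge N_0$. Since $\log(1+1/N_0)\ge1/(N_0+1)$, we have $S_N\ge\theta\kappa W\ge\theta V_\Psi$. Let $k_*\le N$ be the first index with $S_{k_*}\ge\theta V_\Psi$. For $k<k_*$ we have $a_k\le V_\Psi$, because either $a_k=W$ or $a_k=S_k/\theta$.

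We show by induction that, for each $k\le k_*$, the algorithm reaches $x^k$ and $\|x^k-x^0\|\le S_kD/V_\Psi$. This is clear for $k=0$. Suppose it holds for some $k<k_*$. Then $s:=\|x^k-x^0\|/D<\theta$, so

$$(1-s)^2-\kappa s^2=\big(1-(1+\sqrt\kappa)s\big)\big(1+(\sqrt\kappa-1)s\big)\ge\eta.$$

Put $t=\tau a_k/V_\Psi\le\tau$ and $p=t(y-x^0)\in\tau\mathcal D_0$. Note that $\kappa t\le\sqrt\kappa/N_0\le\eta$. By (8),

$$A(x^k,p)\succeq t\,u(y)+\frac{tD^2}{2}\big((1-s)^2-\kappa s^2-\kappa t\big)\mu\succeq t\,u(y).$$

Thus $p\in\Pi_k$, and $\|p^k\|\le tD=(S_{k+1}-S_k)D/V_\Psi$. This completes the induction.

By superadditivity, $\Psi(u(x^{k_*}))\ge S_{k_*}\ge\theta V_\Psi$. Later steps can only increase the gains. □

*Remark 6* The steps can be made arbitrarily short by increasing $N_0$. By Theorem 3, the constant in Theorem 4 is therefore optimal for the joint gain, up to the factor $1-\eta$. With the smallest admissible $N_0$, the method solves $O(\sqrt\kappa\log(1+\kappa)/\eta)$ convex subproblems, and it uses only first-order information at its iterates. Continuing from $\bar x$ with any cooperative method preserves the guarantee.

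## 7 The "group dynamic" problem

In the model of [1], agent $i$ has payoff $-f_i$, the difference of a revenue $-g_i$ and a cost $-h_i$. The agents linearize their costs because they know them only locally. The term $\omega_kq^2/2$ is their resistance to change, and the constraint $x^{k+1}\in\Omega(x^k)$ says that nobody has a reason to leave.

Theorems 2 and 3 measure the cost of this stability for unconstrained decisions, Euclidean costs to move and high resistance to change. Suppose, for instance, that each loss is a positive multiple of the squared distance to an ideal point. Then $\kappa=1$, and in the limit the group keeps at least half of $V$, whatever its size. For strongly concave payoffs it keeps the fraction $1/(1+\sqrt\kappa)$.

Increasing returns are more damaging. In (15), the marginal payoff of the second agent becomes large only just before the first agent begins to veto. Theorem 3 shows that, under Condition 2, this timing is the worst possible up to a constant.

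A large joint gain may still leave some agents with nothing. We therefore consider two rules that protect individuals, again with $\mathcal D=\mathbb R^n$. Let $\Psi$ be either the minimum or the geometric mean. Fix $\sigma\in(0,1)$ and a positive continuous function $\bar t$ on the set of non-critical points.

At a non-critical $x^k$, let $v^k$ maximize $\Psi(-JF(x^k)v)$ subject to $\|v\|\le1$ and $JF(x^k)v\preceq0$. Put $d^k=-JF(x^k)v^k$ and $x^{k+1}=x^k+t_kv^k$, where $t_k$ is the largest of the numbers $2^{-j}\bar t(x^k)$, $j\ge0$, for which

$$F(x^k)-F(x^{k+1})\succeq\sigma t_kd^k. \tag{18}$$

At a critical point the process stops. The minimum gives the steepest descent direction of Fliege and Svaiter [10]. The geometric mean gives the Nash bargaining direction, used in negotiation and in multi-task learning; see Ehtamo et al. [9] and Navon et al. [16].

**Theorem 5** *Let $P=1+\sqrt\kappa$ under Condition 3, and $P=6\kappa$ under Condition 2. If $\bar t\le\delta_0$, with $\delta_0$ from Proposition 2, one may also take $P=45\kappa/\log(1+\kappa)$ under Condition 2. For every $y\in\Omega(x^0)$:*

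*i) the steepest descent rule satisfies $\ \min_iu_i^\infty\ge\dfrac\sigma P\min_iu_i(y)$;*

*ii) the Nash rule satisfies $\ \dfrac1m\displaystyle\sum_{i\in\mathcal I}\frac{u_i(y)}{u_i^\infty}\le\frac P\sigma$.*

*Proof* For iterates near a given non-critical point, $\Psi(d^k)$ is bounded away from zero and $d^k$ is bounded. So all components of $d^k$ are bounded away from zero. By (2), the same is true of $t_k$, and by (18) each such step lowers $F$ by a fixed amount. Hence all cluster points are Pareto critical.

Fix a target $b$. The sequence must leave the compact set given by Proposition 1 or Proposition 2, so (13) holds for its exit index $N$. Since $t_k\ge r_k$, we have

$$\sum_{k<N}t_k\rho_b(x^k)\ge1/P,\qquad u^\infty\succeq\sigma\sum_{k<N}t_kd^k.$$

For the first rule, (5) gives $\min_id_i^k\ge\rho_b(x^k)\min_ib_i$. Summing proves i) with $b$ in place of $u(y)$.

For the second rule, $d^k$ maximizes $\sum_i\log d_i$ over the positive vectors in the convex set $\{-JF(x^k)v:\|v\|\le1\}$. The first-order condition is $\sum_id_i/d_i^k\le m$ for all such vectors $d$. By (5), it follows that

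$$\Psi_b(d^k)\ge\rho_b(x^k),\qquad\text{where }\ \Psi_b(d)=\frac m{\sum_ib_i/d_i}.$$

The weighted harmonic mean $\Psi_b$ is a welfare function. Superadditivity gives $\Psi_b(u^\infty)\ge\sigma/P$, which is ii) with $b$ in place of $u(y)$. In both cases, let $b\to u(y)$. □

Item ii) is an approximate form of proportional fairness in the sense of Kelly [13]. It holds for all $y\in\Omega(x^0)$ at once. In particular, every agent receives at least the fraction $\sigma/(mP)$ of the largest gain that the others would have conceded to him at the start.

## 8 Final remarks

The price of gradual improvement has been determined exactly for smooth strongly convex objectives, and up to an absolute constant for DC objectives satisfying Condition 2. Some global hypothesis is unavoidable, since a strict local minimizer that is not global already gives $V_0=0<V$ for a single agent.

Several questions remain open. We have not found the best constant in the law $\kappa/\log(1+\kappa)$. For the subclass in which each $\nabla f_i$ is $\kappa\mu_i$-Lipschitz, our results place the price between the orders $\kappa^{2/3}/\log\kappa$ and $\kappa/\log\kappa$. We do not know whether the factors $\chi$ and $\beta/\alpha$ in Theorems 1 and 2 are sharp. Finally, Theorem 4 uses strong convexity, and we have no counterpart for constrained non-convex problems.
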